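# A Near-Optimal Compression–Privacy Trade-off for Wireless Federated Learning with Intrinsic Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** In wireless federated learning (FL), receiver noise can provide client-level differential privacy (DP), but the resulting error grows with the model dimension $d$. Zhang, Guo, Fang and Gong proposed keeping $k$ random coordinates, in order to trade a compression error against a privacy error that scales with $k$. Their proof covers only $k\ge 2d/3$. We obtain such a trade-off for every $k$ with a new scheme, private edge learning with top-$k$ decoding (PELT). Devices send random projections of gradient differences, and the server sparsifies after aggregation. For smooth non-convex losses on $N$ arbitrarily heterogeneous devices, the squared gradient norm is bounded by the energy of the gradient outside its $k$ largest entries plus $\tilde O((\sqrt k/(N\epsilon))^{4/3})$. Here $\epsilon$ is the privacy budget of the whole run. No sparsity is assumed and no artificial noise is added. The privacy error, bandwidth and energy depend on $d$ at most logarithmically. In high dimension, this privacy error is optimal up to logarithms among all DP algorithms that evaluate polynomially many gradients.

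## 1 Introduction

FL trains a model on data that remain on edge devices. When the devices share a wireless uplink, over-the-air computation (AirComp) lets them transmit simultaneously, and the server receives a noisy sum of their signals. If each signal is weak enough, the noise hides the contribution of any one device.

Model size is the main obstacle. Every coordinate uses a subcarrier and collects noise. The PFELS scheme of Zhang et al. [1] therefore transmits $k$ random coordinates. Its convergence theorem has an optimization error, a compression error proportional to $1-k/d$, and a privacy error proportional to $k$. However, the theorem cannot hold for $k\ll d$ (Section 3.3), because random coordinates discard the signal at the same rate as the noise.

In this paper, the coordinates are chosen after aggregation. There are two challenges. First, the fastest private methods add up estimates of gradient differences, and any bias from sparsification would add up too. We keep the accumulated estimate dense and sparsify only the step, so that only the $k$ largest entries of its error matter. Second, projection noise also accumulates. We arrange the differences in a dyadic tree, which lets this noise be charged to the gradient norms along the trajectory.

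Our contributions are the following.

- We prove a convergence bound for every $k$, every number of subcarriers and every participation rate (Theorem 2). Its compression error is the best $k$-term approximation error of the global gradient. It needs no dissimilarity assumption.
- With whole-run client-level DP, the privacy error is $\tilde O((\sqrt k/(N\epsilon))^{4/3})$ (Theorem 3). This requires smooth per-sample losses or full local gradients. With arbitrary bounded stochastic gradients, the rate is $\tilde O(\sqrt k/(N\epsilon))$. The best $k$ need not be known (Corollary 2).
- We prove a matching lower bound, up to logarithms (Theorem 4). It allows arbitrary encoders, local training and even a trusted server.

## 2 Related Work

Koda et al. [2] and Liu and Simeone [3] obtained privacy from receiver noise by power control. Hasırcıoğlu and Gündüz [4] and Seif et al. [5] showed that AirComp can hide which devices participate, which amplifies privacy. Liang et al. [6] recently treated non-convex losses, with a noise term proportional to $d$.

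Random projections were used over the air in [7], [8], and compressive sensing was combined with DP in [9]. Extracting the largest coordinates from an aggregated sketch is due to Ivkin et al. [10] and Rothchild et al. [11]. Li et al. [12] obtain logarithmic dependence on $d$ for private sketched FL under an assumption on the Hessian spectrum. Zhang and Xie [13] bound the gradient projected on a selected support.

For private non-convex optimization, the gradient norm $\tilde O((\sqrt d/(N\epsilon))^{2/3})$ was reached in [14]–[16] through variance reduction [17]. Lowy et al. [18] improve it for $d<N\epsilon$ using the exponential mechanism. The closest dimension-free result is that of Ghazi et al. [19]. They obtain gradient norm $\tilde O((\sqrt s/(N\epsilon))^{1/4})$ when every individual gradient has $\ell_1$ norm at most $\sqrt s$. They note that variance reduction seems incompatible with their bias reduction, and they ask whether knowledge of $s$ can be avoided. Table 1 compares these rates with ours.

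**Table 1.** Squared gradient norm, with logarithms and problem constants omitted.

| Method | Extra structure | Bound |
|---|---|---|
| Noisy SGD, including PFELS for $k\ge2d/3$ | none | $\sqrt d/(N\epsilon)$ |
| Variance reduction [14]–[16] | none | $(\sqrt d/(N\epsilon))^{4/3}$ |
| **Theorem 3, any $k$** | none | compression error $+\,(\sqrt k/(N\epsilon))^{4/3}$ |
| Ghazi et al. [19] | $\ell_1$ bound on each gradient | $(\sqrt s/(N\epsilon))^{1/2}$ |
| **Corollary 1** | $\ell_1$ bound on the average | $(\sqrt s/(N\epsilon))^{4/5}$ |

We borrow several tools. Scaling the sensitivity by the distance between iterates comes from [14], [16], and trees of gradient differences appear in [14], [20]. The privacy proof follows the moments accountant [21]. The lower bound combines Tardos's fingerprinting distribution [22], padding by constant columns [23], the two-keys-per-column device of traitor tracing as used in [24], and chains of hidden directions as in [25].

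## 3 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm. The vector $\mathrm{top}_k(\mathbf x)$ keeps $k$ entries of $\mathbf x$ of largest magnitude and sets the others to zero. Define
$$\|\mathbf x\|_{(k)}=\|\mathrm{top}_k(\mathbf x)\|,\qquad \mathrm{tail}_k(\mathbf x)=\|\mathbf x-\mathrm{top}_k(\mathbf x)\|.$$
Then $\|\cdot\|_{(k)}$ is a norm, and
$$\|\mathbf x\|^2=\|\mathbf x\|_{(k)}^2+\mathrm{tail}_k^2(\mathbf x),\qquad \mathrm{tail}_k^2(\mathbf x)\le(1-k/d)\|\mathbf x\|^2. \tag{1}$$
The notation $\tilde O$ hides factors polylogarithmic in $d,N,T$ and $1/\delta$.

### 3.1 Federated Learning

Device $i\in[N]$ has an empirical loss $f_i:\mathbb R^d\to\mathbb R$. The goal is an approximate stationary point of $f=\frac1N\sum_i f_i$, found in at most $T$ communication rounds.

### 3.2 Client-level Differential Privacy

Two inputs are neighbors if one arises from the other by removing all data of one device. A device without data stays silent, and $N$ is public.

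**Definition 1.** A mechanism $\mathcal M$ is client-level $(\epsilon,\delta)$-DP if $\Pr[\mathcal M(\mathcal D)\in\mathcal O]\le e^\epsilon\Pr[\mathcal M(\mathcal D')\in\mathcal O]+\delta$ for all neighbors $\mathcal D,\mathcal D'$ and all events $\mathcal O$.

Throughout, $0<\epsilon\le1$ and $0<\delta\le1/e$.

### 3.3 The Guarantee of PFELS

The compression error in [1, Theorem 4] contains the term $12\bar\zeta^2(1-k/d)/r$, where $\bar\zeta^2$ is the gradient variance and $r$ is the number of participants. No step size removes this term.

The proof also assumes $1-k/d\le\pi$ for a parameter $\pi$ that is later set to $1/3$. Some such restriction is necessary. Take identical devices with exact gradients, negligible channel noise and a loss that depends on one coordinate. After $T=\lfloor d/(2k)\rfloor$ rounds, that coordinate is untouched with probability at least $1/2$, whereas the stated bound is $O(k/d)$.

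In the remaining range $k\ge2d/3$, the privacy error is linear in $d$. Its factor $r^{-3}$ should also be $r^{-2}$, since the receiver sees a single noise vector. Tuning a bound of this form under whole-run privacy gives the first row of Table 1.

## 4 Model and Privacy Goal

### 4.1 Wireless Communication Model

We use the channel of [1], with an ideal downlink, perfect channel knowledge and $m$ uplink subcarriers. After phase correction, the server receives
$$\mathbf y^t=\sum_{i\in\mathcal S^t}|h_i^t|\mathbf x_i^t+\mathbf z^t,\qquad \mathbf z^t\sim\mathcal N(0,\sigma_0^2\mathbf I_m).$$
We impose the power limit $\|\mathbf x_i^t\|^2\le P_i$ on every transmission and put $P=\min_{i,t}|h_i^t|^2P_i>0$. Each device joins $\mathcal S^t$ independently with probability $q=r/N$, where $1\le r\le N$.

### 4.2 Adversarial Model and Privacy Goal

The server is honest but curious. It sees the channel gains, all broadcasts and all received signals. Devices toss their participation coins privately. We require the server's view of the entire run to be client-level $(\epsilon,\delta)$-DP. The guarantee in [1] is for a single round.

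## 5 PELT: Private Edge Learning with Top-$k$ Decoding

### 5.1 Proposed Learning Scheme

Fix an alignment coefficient $\beta>0$. Let $\mathrm{clip}(\mathbf x)=\mathbf x/\max\{1,\|\mathbf x\|\}$ and
$$\chi=1+2\sqrt{\ln(21dNT)/m}.$$
Thus $\chi\le3$ once there are logarithmically many subcarriers.

The routine $\mathrm{Aggregate}(\mathbf a_i,C,B)$ uses $B$ rounds to estimate the mean of local vectors with $\|\mathbf a_i\|\le C$. In each round, the server broadcasts a fresh matrix $\mathbf A^t\in\mathbb R^{m\times d}$ with independent $\mathcal N(0,1/m)$ entries. Each participant computes $\mathbf a_i^t$ on a fresh mini-batch and transmits
$$\mathbf x_i^t=\frac{\beta}{|h_i^t|}\,\mathrm{clip}\Big(\frac{\mathbf A^t\mathbf a_i^t}{\chi C}\Big). \tag{2}$$
The routine returns
$$\hat{\mathbf a}=\frac{\chi C}{r\beta B}\sum_t(\mathbf A^t)^{\top}\mathbf y^t.$$
If $C=0$, it returns zero without transmitting.

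Algorithm 1 applies this routine to stochastic gradients $\mathbf g_i$ and to their differences. The constants $G,L,\varsigma$ are defined in Section 6.

**Algorithm 1 (PELT).** *Input:* $\boldsymbol\theta^0$, $k$, a depth $J$, a multiple $S$ of $2^J$, and block lengths $B_0,\dots,B_J$.

For $n=0,\dots,S-1$:

1. Let $j$ be the largest integer in $\{0,\dots,J\}$ such that $2^j$ divides $n$. Call it the *level* of $n$.
2. If $j=J$, set $\mathbf v^n=\mathrm{Aggregate}(\mathbf g_i(\boldsymbol\theta^n),G,B_J)$.
3. If $j<J$, let $n'=n-2^j$ be the *parent* of $n$, and set
$$C_n=\min\{2G,\;L\|\boldsymbol\theta^n-\boldsymbol\theta^{n'}\|+\varsigma\},$$
$$\mathbf v^n=\mathbf v^{n'}+\mathrm{Aggregate}\big(\mathbf g_i(\boldsymbol\theta^n)-\mathbf g_i(\boldsymbol\theta^{n'}),C_n,B_j\big).$$
4. Set $\mathbf u^n=\mathrm{top}_k(\mathbf v^n)$ and $\boldsymbol\theta^{n+1}=\boldsymbol\theta^n-\mathbf u^n/(2L)$.

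*Output:* $\hat{\boldsymbol\theta}$, drawn uniformly from $\boldsymbol\theta^0,\dots,\boldsymbol\theta^{S-1}$.

Devices keep no private state between rounds. The sparsity level $k$ and the bandwidth $m$ are separate parameters.

### 5.2 Optimal Power Control Design in PELT

By (2), every signal arrives with norm at most $\beta$. Increasing $\beta$ improves accuracy and weakens privacy. The design problem is
$$\mathbf{P1}\qquad\min_\beta\ \mathbb E\|\nabla f(\hat{\boldsymbol\theta})\|^2\quad\text{subject to }(\epsilon,\delta)\text{-DP and }\beta^2\le P.$$
The next section bounds the objective and the privacy loss in terms of $\beta$.

## 6 Privacy and Convergence Analysis

**Assumption 1 (Bounded Unbiased Gradient).** For all $i$ and $\boldsymbol\theta$, $\mathbb E\,\mathbf g_i(\boldsymbol\theta)=\nabla f_i(\boldsymbol\theta)$ and $\|\mathbf g_i(\boldsymbol\theta)\|\le G$.

**Assumption 2 (Smoothness).** Each $\nabla f_i$ is $L$-Lipschitz.

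**Assumption 3 (Lower Bounded).** $f(\boldsymbol\theta^0)-\inf f\le\Delta$ for some $\Delta>0$.

All three are among the assumptions of [1]. Let $\varsigma\ge0$ be any number such that, on a common mini-batch,
$$\|\mathbf g_i(\boldsymbol\theta)-\mathbf g_i(\boldsymbol\theta')\|\le L\|\boldsymbol\theta-\boldsymbol\theta'\|+\varsigma.$$
The value $\varsigma=2G$ is always valid. We may take $\varsigma=0$ if the per-sample losses are $L$-smooth, or if each device uses its full local gradient.

### 6.1 Privacy Analysis

**Lemma 1 (Moments of One Round).** Let $Z\sim\mathcal N(0,1)$ and $R=1-q+qe^{\mu Z-\mu^2/2}$ with $\mu\ge0$. Suppose $\ell\ge2$, $\ell q\mu\le1$ and $\ell\mu^2\le1$. Then, for an absolute constant $a_0\ge1$,
$$\max\{\mathbb ER^{\ell+1},\mathbb ER^{-\ell}\}\le\exp(a_0\ell^2q^2\mu^2).$$

*Proof.* See Appendix A.

**Theorem 1 (Privacy of PELT).** Let $c_0=1/(2\sqrt{a_0})$ and $T\ge\max\{\ln(1/\delta),\epsilon/q^2\}$. If
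$$\beta\le\frac{c_0\sigma_0\epsilon}{q\sqrt{T\ln(1/\delta)}}, \tag{3}$$
then any adaptive sequence of at most $T$ rounds of the form (2) is client-level $(\epsilon,\delta)$-DP.

*Proof.* Put $\ell=2\ln(1/\delta)/\epsilon\ge2$. Every $\mu\le\beta/\sigma_0$ satisfies
$$\ell q\mu\le2c_0\sqrt{\ln(1/\delta)/T}\le1,\qquad \ell\mu^2\le2c_0^2\epsilon/(q^2T)\le1.$$

Fix a device, the past view and $\mathbf A^t$. Condition further on the other devices' signals and on this device's mini-batch. The likelihood ratio of $\mathbf y^t$ with and without the device is then distributed, under the latter law, as $R$ with some $\mu\le\beta/\sigma_0$.

For $p>1$ and for $p<0$, the map $(x,y)\mapsto x^py^{1-p}$ is jointly convex. Hence both bounds of Lemma 1 remain true when the extra conditioning is removed. Multiply them over the rounds. In either direction, the total privacy loss $\mathcal L$ satisfies
$$\mathbb Ee^{\ell\mathcal L}\le\exp\big(4a_0c_0^2\ln(1/\delta)\big)=1/\delta.$$
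Markov's inequality gives $\Pr[\mathcal L>\epsilon]\le e^{-\ell\epsilon}/\delta=\delta$, which implies the claim. ∎

### 6.2 Convergence Analysis

Define
$$K=k\ln(ed/k),\qquad \omega=\frac Km,\qquad V=\frac{1+\omega}{r}+\frac{\chi^2K\sigma_0^2}{r^2\beta^2}.$$

**Lemma 2 (Decoding Error).** Let the vectors $\mathbf a_i^t$ be independent, identically distributed over rounds, and of norm at most $C$. Put $\bar{\mathbf a}=\frac1N\sum_i\mathbb E\mathbf a_i^t$. For $B\le T$,
$$\mathbb E\|\hat{\mathbf a}-\bar{\mathbf a}\|_{(k)}^2\le\frac{15}{B}\big(\omega\|\bar{\mathbf a}\|^2+VC^2\big).$$

*Proof.* See Appendix B.

Let $\mathbf e^n=\mathbf v^n-\nabla f(\boldsymbol\theta^n)$, and set
$$\Gamma^2=\frac1S\sum_{n<S}\mathbb E\|\nabla f(\boldsymbol\theta^n)\|^2,\quad U^2=\frac1S\sum_{n<S}\mathbb E\|\mathbf u^n\|^2,\quad E^2=\frac1S\sum_{n<S}\mathbb E\|\mathbf e^n\|_{(k)}^2.$$
These are finite by Lemma 2, since $C_n\le2G$.

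**Lemma 3 (Sparse Descent).** $U^2\le8L\Delta/S+2E^2$.

*Proof.* See Appendix C.

**Lemma 4 (Accumulated Error).** We have $E\le\sum_{j=0}^JE_j$, where
$$E_j^2=\frac{15}{B_j}\Big(2^{j+1}\omega\Gamma^2+\frac{4^j}2VU^2+V\varsigma^2\Big)\quad(j<J),\qquad E_J^2=\frac{15}{B_J}\big(2^J\omega\Gamma^2+VG^2\big).$$

*Proof.* See Appendix D.

Lemmas 3 and 4 bound the steps and the errors in terms of each other. Combining them gives the main result.

**Theorem 2 (Convergence of PELT).** Let Assumptions 1–3 hold. Fix $k\in[d]$, $m,T\ge1$, $\beta>0$ and $\lambda\in(0,1]$, and put $\Lambda=\log_2(4T)$. There are parameters for which PELT uses at most $T$ rounds and
$$\mathbb E\|\nabla f(\hat{\boldsymbol\theta})\|^2\le(1+\lambda)\,\mathbb E\,\mathrm{tail}_k^2(\nabla f(\hat{\boldsymbol\theta}))+7\alpha^2, \tag{4}$$
where, for an absolute constant $c_1\ge1$,
$$\alpha^2=c_1\left[\frac{L\Delta}T\Big(1+\frac{\omega\Lambda^3}{\lambda}\Big)+\Big(\frac{L\Delta GV}T\Big)^{2/3}+\frac{G^2V}T+\varsigma\Lambda\sqrt{\frac{L\Delta V}T}\right]. \tag{5}$$

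*Proof.* If $\alpha^2>\min\{G^2,L\Delta\}$, return $\boldsymbol\theta^0$ without communicating. This suffices because $\|\nabla f(\boldsymbol\theta^0)\|^2\le\min\{G^2,2L\Delta\}$.

Otherwise, let $J$ be the least nonnegative integer with $2^J\ge\min\{G/\alpha,L\Delta/\alpha^2\}$. Let $S$ be the least multiple of $2^J$ with $S\ge8L\Delta/\alpha^2$. Choose
$$B_j=\left\lceil10^4\Big(\frac{2^j\omega(J+1)^2}{\lambda}+2^{(3j+J)/2}V+\frac{(J+1)^2V\varsigma^2}{\alpha^2}+\mathbf 1_{\{j=J\}}\frac{VG^2}{\alpha^2}\Big)\right\rceil.$$

*Number of rounds.* These choices give
$$S\le\frac{10L\Delta}{\alpha^2},\qquad 2^J\le\frac{2G}\alpha,\qquad S2^{-J}\le10\max\Big\{\frac{L\Delta}{G\alpha},1\Big\}.$$
Also $2^J\le2L\Delta/\alpha^2\le2T$, so $J+1\le\Lambda$. At most $S2^{-j}$ steps have level $j$. The number of rounds is therefore at most
$$S\sum_j2^{-j}B_j\le c\left[\frac{L\Delta}{\alpha^2}\Big(1+\frac{\omega\Lambda^3}\lambda\Big)+\frac{L\Delta GV}{\alpha^3}+\frac{G^2V}{\alpha^2}+\frac{L\Delta V\varsigma^2\Lambda^2}{\alpha^4}\right]$$
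for an absolute constant $c\ge1$. By (5), each of the four terms in brackets is at most $T/c_1$. Take $c_1=4c$.

*Accuracy.* Substitute the $B_j$ in Lemma 4. Subadditivity of the square root and $\sum_{l\ge1}2^{-l/4}<5.29$ give
$$E\le\frac{\sqrt{30\lambda}}{100}\Gamma+\frac{5.29\sqrt{7.5}}{100}U+\frac{2\sqrt{15}}{100}\alpha\le0.055\sqrt\lambda\,\Gamma+0.145\,U+0.078\,\alpha.$$
Lemma 3 gives $U\le\alpha+\sqrt2E$. Hence $E\le0.07\sqrt\lambda\,\Gamma+0.29\alpha$.

Let $H^2=\mathbb E\|\nabla f(\hat{\boldsymbol\theta})\|_{(k)}^2$. Since $\|\mathbf v^n\|_{(k)}=\|\mathbf u^n\|$, the triangle inequality yields
$$H\le U+E\le1.71\alpha+0.17\sqrt\lambda\,\Gamma.$$
Thus $H^2\le6\alpha^2+0.06\lambda\Gamma^2$. By (1), $\Gamma^2=H^2+\mathbb E\,\mathrm{tail}_k^2(\nabla f(\hat{\boldsymbol\theta}))$, and so
$$H^2\le7\alpha^2+\lambda\,\mathbb E\,\mathrm{tail}_k^2(\nabla f(\hat{\boldsymbol\theta})).$$
Adding the tail to both sides proves (4). ∎

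The first term in (4) is the *compression error*. It involves only the global gradient at the iterates, so local gradients may be dense and dissimilar. In the range $k\ge2d/3$ treated in [1], it can be absorbed into the left side by (1), and no error floor remains.

The first term in (5) is the *optimization error*. For $\lambda=1$, about $K\Lambda^3$ subcarriers make it equal in order to that of uncompressed gradient descent. The remaining terms contain the *privacy error* through $V$, where the channel noise is multiplied by $K$ rather than $d$.

## 7 Convergence-Optimized Power Control under DP Guarantee

Replacing the objective and the privacy constraint of P1 by our bounds gives
$$\mathbf{P2}\qquad\min_\beta\ \alpha^2\quad\text{subject to (3) and }\beta^2\le P.$$
Define
$$\nu_k=\frac{\chi\sqrt{k\ln(ed/k)\ln(1/\delta)}}{N\epsilon},\qquad \mathcal P_k=(L\Delta G\nu_k^2)^{2/3}+G^2\nu_k^2.$$

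**Theorem 3.** The solution of P2 is the smaller of $\sqrt P$ and the right side of (3). Suppose
$$T\ge\max\left\{\ln\frac1\delta,\ \frac\epsilon{q^2},\ \frac{\sigma_0^2\epsilon^2}{q^2P\ln(1/\delta)},\ \frac{1+\omega}{r\nu_k^2},\ \frac{L\Delta}{\mathcal P_k}\Big(1+\frac{\omega\Lambda^3}\lambda\Big)\right\}. \tag{6}$$
With this $\beta$, PELT is client-level $(\epsilon,\delta)$-DP, meets the power limits, and satisfies
$$\mathbb E\|\nabla f(\hat{\boldsymbol\theta})\|^2\le(1+\lambda)\,\mathbb E\,\mathrm{tail}_k^2(\nabla f(\hat{\boldsymbol\theta}))+O\big(\mathcal P_k+\varsigma\Lambda\sqrt{L\Delta}\,\nu_k\big). \tag{7}$$
The expected total energy of device $i$ is at most $\sigma_0^2\epsilon^2/(q\ln(1/\delta)\min_t|h_i^t|^2)$.

*Proof.* The objective decreases in $\beta$, which gives the solution. Under (6), constraint (3) is the active one, and Theorem 1 applies. Moreover,
$$\frac VT=\frac{1+\omega}{rT}+\frac{\nu_k^2}{c_0^2}=O(\nu_k^2).$$
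Substituting this in (5) proves (7). The expected energy is at most $qT\beta^2/\min_t|h_i^t|^2$. ∎

Condition (6) depends on $d$ only logarithmically. For $\varsigma=0$, choose $\lambda=\min\{1,\mathcal P_k/G^2\}$ and use $\mathrm{tail}_k(\nabla f)\le G$. Then the compression error has coefficient one:
$$\mathbb E\|\nabla f(\hat{\boldsymbol\theta})\|^2\le\mathbb E\,\mathrm{tail}_k^2(\nabla f(\hat{\boldsymbol\theta}))+O(\mathcal P_k). \tag{8}$$
At $k=d$, this recovers the trusted-server rate of [14] from channel noise alone. A smaller $k$ improves on that rate when the gradient is compressible.

**Corollary 1 (Compressible Gradients).** Let $\varsigma=0$, $L\Delta\le G^2$, $a>0$ and $1\le s\le(N\epsilon)^2$. Suppose $\mathrm{tail}_k^2(\nabla f(\boldsymbol\theta))\le G^2(s/k)^a$ for all $k$ and $\boldsymbol\theta$. Then a suitable $k$ gives
$$\mathbb E\|\nabla f(\hat{\boldsymbol\theta})\|^2=\tilde O\Big(G^2\Big(\frac{\sqrt s}{N\epsilon}\Big)^{4a/(3a+2)}\Big).$$
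In particular, the bound $\|\nabla f\|_1\le\sqrt s\,G$ gives the exponent $4/5$.

*Proof.* Put $x=s/(N\epsilon)^2$ and $k=\min\{d,\lceil sx^{-2/(3a+2)}\rceil\}$. Both errors in (7) are then $\tilde O(G^2x^{2a/(3a+2)})$. For the last claim, $\mathrm{tail}_k^2(\mathbf x)\le\|\mathbf x\|_1^2/k$, so $a=1$ is valid. ∎

**Corollary 2 (No Tuning of $k$).** Let $\varsigma=0$ and $\vartheta_k=\sup_{\boldsymbol\theta}\mathrm{tail}_k(\nabla f(\boldsymbol\theta))$. Suppose $T\ge\max\{(N\epsilon)^2/m,\,2\lceil\log_2d\rceil+2\}$ and (6) holds for all $k$ with $\lambda=1$. There is an $(\epsilon,\delta)$-DP scheme with at most $T$ rounds that does not know the $\vartheta_k$ and, with probability at least $0.9$, returns a point with
$$\|\nabla f(\hat{\boldsymbol\theta})\|^2=\tilde O\Big(\min_k\{\vartheta_k^2+\mathcal P_k\}\Big).$$

*Proof.* Let $n_0=\lceil\log_2d\rceil+1$ and $T'=\lfloor T/(2n_0)\rfloor$, and keep $\beta$ from Theorem 3. For $l=0,\dots,n_0-1$, run PELT for $T'$ rounds with $k=\min\{2^l,d\}$. Let $\mathbf w_l$ be the gradient at its output, and estimate it by $\hat{\mathbf w}_l$ using $T'$ rounds of Aggregate. Theorem 1 gives privacy.

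Put $b^2=300n_0G^2(\omega+V)/T'$, with $\omega$ and $V$ evaluated at $k=1$. Return the candidate whose $\hat{\mathbf w}_l$ is closest in Euclidean distance to the cube $[-b,b]^d$.

By Lemma 2 with $k=1$ and Markov's inequality, $\|\hat{\mathbf w}_l-\mathbf w_l\|_\infty\le b$ for all $l$ with probability at least $0.95$. Let $k$ attain the minimum, and let $l=\lceil\log_2k\rceil$. By Theorem 2 and Markov's inequality, $\|\mathbf w_l\|^2=\tilde O(\vartheta_k^2+\mathcal P_k)$ with probability at least $0.95$.

On the first event, $\hat{\mathbf w}_l$ is within $\|\mathbf w_l\|$ of the cube. The gradient at the selected candidate is therefore within $\|\mathbf w_l\|$ of $[-2b,2b]^d$. Its norm is at most $\|\mathbf w_l\|+2b\sqrt k+\vartheta_k$. Finally, $kb^2=\tilde O(G^2\nu_k^2)$. ∎

## 8 Optimality of the Privacy Error

A *$Q$-query algorithm* accesses the data through at most $Q$ evaluations of $(f_i,\nabla f_i)$, for devices and points of its choice. Its communication and other computation are unrestricted. Only its output must be private.

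### 8.1 Hard Instance

Put $k_0=\lceil3\ln(8(Q+1))\rceil$. The variable $\mathbf x$ consists of $\kappa$ *chains*, each an ordered list of $M$ *blocks*. Block $j$ has two parts $\mathbf x_{j,0},\mathbf x_{j,1}\in\mathbb R^{k_0}$, with *keys* $\mathbf s_{j,0},\mathbf s_{j,1}\in\{\pm k_0^{-1/2}\}^{k_0}$. Write $t_{j,b}=\|\mathbf x_{j,b}-\mathbf s_{j,b}\|$.

A point *finds* a key if $t_{j,b}\le1/2$. A block is *unsolved* if neither key is found. A chain is *unfinished* if it contains an unsolved block.

Fix smooth nondecreasing functions on $[0,\infty)$ with the following properties:

- $\gamma=0$ on $[0,1/4]$ and $\gamma=1$ on $[1/3,\infty)$.
- $W=0$ on $[0,1/8]$, $W=1$ on $[1/2,\infty)$, and $W'>0$ on $[1/4,1/3]$.
- $\tau=0$ on $[0,1/8]$, $\tau=1$ on $[4,\infty)$, and $\tau'>0$ on $[1/4,3]$.
- $\psi=0$ on $[0,3/2]$ and $\psi'=1$ on $[2,\infty)$.

For one chain and bits $\mathbf c=(c_j)$, define
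$$o_j=\gamma(t_{j,0})\gamma(t_{j,1}),\qquad \Psi_{\mathbf c}=\sum_{j=1}^M\tau(t_{j,c_j})\,o_j\prod_{l<j}(1-o_l).$$
This function pulls the first open block toward the key named by its bit.

**Lemma 5 (Regularity).** We have $0\le\Psi_{\mathbf c}\le1$. The norms of its gradient and Hessian are bounded by absolute constants, independently of $M$.

*Proof.* See Appendix E.

Each of the first $N_0$ devices receives one bit $c_{ij}$ per block. Let $\Psi_i$ be the sum over chains of the corresponding functions. For a large absolute constant $A$, set
$$\Phi=\sum_{j,b}\big(AW(t_{j,b})+\psi(\|\mathbf x_{j,b}\|)\big),\qquad F_i=\frac{N_0}N\Phi+\mathbf 1_{\{i\le N_0\}}\Psi_i,\qquad F=\frac1N\sum_iF_i.$$

**Lemma 6 (Unfinished Chains).** If $\kappa k_0\le k$, then for an absolute constant $c_2>0$,
$$\|\nabla F(\mathbf x)\|_{(k)}^2\ge c_2(N_0/N)^2\cdot\#\{\text{unfinished chains at }\mathbf x\}.$$

*Proof.* See Appendix F.

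### 8.2 Lower Bound

**Theorem 4.** Let $\delta\le N^{-2}$, $k\ge k_0$, $d\ge2kN$ and $10^6\sqrt k/(N\epsilon)\le L\Delta/G^2\le1$. For every client-level $(\epsilon,\delta)$-DP $Q$-query algorithm, there are losses satisfying Assumptions 1–3, with exact gradients and $\boldsymbol\theta^0=0$, such that
$$\mathbb E\|\nabla f(\hat{\boldsymbol\theta})\|^2\ge\mathbb E\,\mathrm{tail}_k^2(\nabla f(\hat{\boldsymbol\theta}))+c_3\Big(\frac{L\Delta G\,k}{k_0N^2\epsilon^2}\Big)^{2/3},$$
where $c_3>0$ is an absolute constant.

*Proof.* *Scaling.* Put $\rho=L\Delta/G^2$ and
$$\kappa=\lfloor k/k_0\rfloor,\quad N_0=\big\lfloor10^{-2}(\rho N\kappa/\epsilon^2)^{1/3}\big\rfloor,\quad M=\lfloor\rho N/N_0\rfloor,\quad D=\kappa M.$$
The hypotheses give $1\le N_0\le\rho N/100$. Consequently,
$$N_0\sqrt\delta\le0.01,\qquad D\ge\frac{\kappa\rho N}{2N_0}\ge\frac{10^6}2N_0^2\epsilon^2. \tag{9}$$
The instance uses $2k_0D\le2kN$ coordinates and ignores any others.

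The function $\Phi$ has gradient norm $O(\sqrt{\kappa M})$ and Hessian norm $O(1)$. Since $M\le N/N_0$, Lemma 5 gives an absolute constant $c$ with
$$\|\nabla F_i\|\le c\sqrt\kappa,\qquad\|\nabla^2F_i\|\le c,\qquad F(0)\le c\kappa\rho.$$
Also $F\ge0$. Hence the losses
$$f_i(\boldsymbol\theta)=\frac{G^2}{cL\kappa}F_i\Big(\frac{L\sqrt\kappa}G\boldsymbol\theta\Big)$$
satisfy Assumptions 1–3.

Draw all keys independently and uniformly. Independently for each of the $D$ blocks, let $p_j=1$ with probability $1/2$, and otherwise draw $p_j$ from the density $1/(\pi\sqrt{p(1-p)})$ on $(0,1)$. Given these, draw the bits $c_{ij}\sim\mathrm{Bernoulli}(p_j)$ independently.

We show that the expected fraction of unfinished chains at the output exceeds $1/8$. Lemma 6 then gives $\mathbb E\|\nabla f(\hat{\boldsymbol\theta})\|_{(k)}^2=\Omega(G^2N_0^2/N^2)$ for some realization of the instance. By (1), this is the claim. Suppose instead that the expected fraction is at most $1/8$.

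*Unnamed keys stay hidden.* Suppose no device has bit $b$ in block $j$. Then the key $\mathbf s_{j,b}$ enters only through $\gamma$ and $W$, which equal one on $[1/2,\infty)$. Until a query finds this key, the run agrees with a run in which those two terms are replaced by one. That run is independent of the key.

A fixed point that finds the key makes an angle of at most $30^\circ$ with it. By Hoeffding's inequality, this has probability at most $e^{-3k_0/8}$. So the output finds the key with probability at most $(Q+1)e^{-3k_0/8}\le1/8$.

*The output correlates with the bits.* Let $I_j$ indicate that the output finds $\mathbf s_{j,1}$. Let $\varphi_j(p)$ be its expectation when block $j$ has bias $p$ and everything else is drawn as above. This is a polynomial in $p$. The preceding bound gives
$$\varphi_j(0)\le\tfrac18,\qquad\varphi_j(1)\ge\tfrac78-2\Pr[\text{block }j\text{ is unsolved}].$$
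The fraction of unsolved blocks is at most the fraction of unfinished chains. Thus $\sum_j(\varphi_j(1)-\varphi_j(0))\ge D/2$.

Let $X_{ij}=(c_{ij}-p_j)/\sqrt{p_j(1-p_j)}$, with $X_{ij}=0$ if $p_j=1$. Put $Z_i=\sum_jI_jX_{ij}$. Differentiating the Bernoulli likelihood gives
$$\mathbb E\Big[I_j\sum_{i\le N_0}X_{ij}\,\Big|\,p_j=p\Big]=\sqrt{p(1-p)}\,\varphi_j'(p).$$
Integrating over $p$, we obtain
$$\sum_{i\le N_0}\mathbb EZ_i=\frac1{2\pi}\sum_j\big(\varphi_j(1)-\varphi_j(0)\big)\ge\frac D{4\pi}. \tag{10}$$

*Privacy limits the correlation.* Define $Z_i'$ in the same way, using the output of a run without device $i$. Given the biases, that output is independent of the bits of device $i$. Hence $\mathbb EZ_i'=0$ and $\mathbb E(Z_i')^2\le D$, so $\mathbb E(Z_i')_+=\mathbb E(Z_i')_-\le\sqrt D/2$. Cauchy–Schwarz gives $\mathbb EZ_i^2\le D^2$.

Integrate the DP inequality for tail probabilities up to $D/\sqrt\delta$, and use the second moments beyond that point. This yields
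$$\mathbb E(Z_i)_+\le e^\epsilon\,\mathbb E(Z_i')_++2D\sqrt\delta,\qquad \mathbb E(Z_i')_-\le e^\epsilon\,\mathbb E(Z_i)_-+2D\sqrt\delta.$$
Therefore $\mathbb EZ_i\le2\epsilon\sqrt D+4D\sqrt\delta$. With (9) and (10),
$$\frac1{4\pi}\le\frac{2N_0\epsilon}{\sqrt D}+4N_0\sqrt\delta<0.05,$$
which is false. ∎

With full local gradients, PELT makes at most $2NT$ queries, and (6) can be met with $T$ polynomial in the problem parameters. In the range of Theorem 4, the first term of $\mathcal P_k$ dominates up to logarithms. So (8) is optimal there, up to logarithms, among polynomial-query algorithms.

## 9 Conclusion

Sparsifying after aggregation replaces $d$ by $k\ln(ed/k)$ in the privacy error, at the cost of the best $k$-term approximation error of the gradient. It is compatible with variance reduction, partial participation and privacy from channel noise alone. The resulting privacy error is optimal up to logarithms for polynomial-query algorithms in high dimension. Our lower bound does not cover $k=d$ or unlimited queries, and it does not show that the exponents in Corollary 1 are optimal. We have not optimized constants or evaluated PELT experimentally.

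## Appendix A: Proof of Lemma 1

Let $w=\mu Z-\mu^2/2$ and $X=|Z|+1$. Since $\mu\le1$, we have $|w|\le\mu X$. Jensen's inequality and Hoeffding's lemma for a Bernoulli$(q)$ variable give
$$qw\le\ln R\le qw+w^2/8.$$
Also $(R-1)^2\le q^2w^2e^{2|w|}$.

For $p\in\{\ell+1,-\ell\}$, we have $p(p-1)/2\le\ell^2$ and $|p-2|\le2\ell$. Taylor's theorem yields
$$R^p\le1+p(R-1)+\ell^2(R-1)^2e^{2\ell|\ln R|}.$$
Take expectations and use $\mathbb ER=1$, $\ell q\mu\le1$ and $\ell\mu^2\le1$:
$$\mathbb ER^p\le1+\ell^2q^2\mu^2\,\mathbb E\big[X^2e^{4X+X^2/4}\big].$$
The last expectation is a finite constant $a_0\ge1$. ∎

## Appendix B: Proof of Lemma 2

*A Gaussian bound.* For $\mathbf Z\sim\mathcal N(0,\mathbf I_d)$, two applications of Jensen's inequality give
$$\exp\Big(\frac{\mathbb E\|\mathbf Z\|_{(k)}^2}{4k}\Big)\le\frac1k\sum_{l=1}^d\mathbb Ee^{Z_l^2/4}=\frac{\sqrt2d}k.$$
Thus $\mathbb E\|\mathbf Z\|_{(k)}^2\le4K-2$. A centered Gaussian with covariance at most $Y\mathbf I_d$ obeys the same bound multiplied by $Y$. Indeed, adding an independent centered Gaussian can only increase the expectation of a convex function.

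*Without clipping.* In one round, let $\mathbf w=\frac1r\sum_{i\in\mathcal S}\mathbf a_i$. Then $\mathbb E\mathbf w=\bar{\mathbf a}$ and $\mathbb E\|\mathbf w-\bar{\mathbf a}\|^2\le C^2/r$. Put $\sigma=\chi C\sigma_0/(r\beta)$. The decoded vector is $\mathbf A^\top\tilde{\mathbf y}$, where $\tilde{\mathbf y}=\mathbf A\mathbf w+\sigma\mathbf z'$ and $\mathbf z'\sim\mathcal N(0,\mathbf I_m)$. Define
$$\Sigma=\frac{\mathbb E\|\tilde{\mathbf y}\|^2}m=\frac{\mathbb E\|\mathbf w\|^2}m+\sigma^2\le\frac{\|\bar{\mathbf a}\|^2+C^2/r}m+\sigma^2.$$

Let $\hat{\mathbf w}$ be a unit vector along $\mathbf w$, fixed arbitrarily if $\mathbf w=0$. With $\Pi=\mathbf I-\hat{\mathbf w}\hat{\mathbf w}^\top$,
$$\mathbf A^\top\tilde{\mathbf y}=\hat{\mathbf w}\langle\mathbf A\hat{\mathbf w},\tilde{\mathbf y}\rangle+\Pi\mathbf A^\top\tilde{\mathbf y}.$$
Given $\mathbf w$, the first term has mean $\mathbf w$ and variance $2\|\mathbf w\|^2/m+\sigma^2$. Its average over $B$ rounds therefore estimates $\bar{\mathbf a}$ with mean squared error at most $(C^2/r+2\Sigma)/B$.

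Given $\mathbf w$, the matrix $\mathbf A\Pi$ is independent of $\mathbf A\hat{\mathbf w}$. So, given $(\mathbf w,\mathbf A\hat{\mathbf w},\mathbf z')$, the second term is centered Gaussian with covariance $\|\tilde{\mathbf y}\|^2\Pi/m$. By the Gaussian bound, its average over $B$ rounds has expected squared top-$k$ norm at most $(4K-2)\Sigma/B$.

The expected squared top-$k$ error without clipping is thus at most
$$\frac2B\Big(\frac{C^2}r+4K\Sigma\Big)\le\frac8B\big(\omega\|\bar{\mathbf a}\|^2+VC^2\big).$$

*Clipping.* Fix $\mathbf a_i\ne0$ and let $R=\|\mathbf A\mathbf a_i\|/\|\mathbf a_i\|$. Clipping changes this device's decoded contribution by at most $\frac Cr\|\mathbf A\|_F(R-\chi)_+$.

The variable $\|\mathbf A\|_F^2-R^2$ is independent of $R$ and has mean $d-1$. Also $\mathbb ER^8\le105$, and Gaussian concentration gives $\Pr[R>\chi]\le e^{-m(\chi-1)^2/2}$. By Cauchy–Schwarz,
$$\mathbb E\big[\|\mathbf A\|_F^2(R-\chi)_+^2\big]\le d\,\mathbb E\big[R^4\mathbf 1_{\{R>\chi\}}\big]\le d\sqrt{105}\,e^{-m(\chi-1)^2/4}\le\frac1{2NT}.$$
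Apply Minkowski's inequality given $\mathcal S$, and use $\mathbb E|\mathcal S|^2\le2r^2$. The total change in one round has second moment at most $C^2/(NT)\le VC^2/B$. The same holds for its average over rounds. The lemma follows because $(\sqrt8+1)^2<15$. ∎

## Appendix C: Proof of Lemma 3

The vector $\mathbf u^n$ is $k$-sparse, and $\langle\mathbf v^n,\mathbf u^n\rangle=\|\mathbf u^n\|^2$. Hence
$$\langle\nabla f(\boldsymbol\theta^n),\mathbf u^n\rangle\ge\|\mathbf u^n\|^2-\|\mathbf e^n\|_{(k)}\|\mathbf u^n\|\ge\tfrac12\|\mathbf u^n\|^2-\tfrac12\|\mathbf e^n\|_{(k)}^2.$$
Smoothness then gives
$$f(\boldsymbol\theta^{n+1})\le f(\boldsymbol\theta^n)-\frac{\|\mathbf u^n\|^2}{8L}+\frac{\|\mathbf e^n\|_{(k)}^2}{4L}.$$
Sum over $n$ and apply Assumption 3. ∎

## Appendix D: Proof of Lemma 4

Let $\boldsymbol\xi^a$ be the error of the call to Aggregate at step $a$. The gradient differences telescope, so $\mathbf e^n$ is the sum of $\boldsymbol\xi^a$ over $n$ and its ancestors. These steps have distinct levels. A step $a$ of level $j$ occurs in this sum exactly when $a\le n<a+2^j$. By Minkowski's inequality,
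$$E\le\sum_{j=0}^J\Big(\frac{2^j}S\sum_{a\text{ of level }j}\mathbb E\|\boldsymbol\xi^a\|_{(k)}^2\Big)^{1/2}.$$
We bound each term by Lemma 2, conditionally on the past.

For $j<J$, there are $S/2^{j+1}$ steps of level $j$, and their intervals $[a-2^j,a]$ are disjoint. Therefore
$$\sum_a\mathbb E\|\nabla f(\boldsymbol\theta^a)-\nabla f(\boldsymbol\theta^{a-2^j})\|^2\le2S\Gamma^2.$$
Cauchy–Schwarz gives $C_a^2\le2^{j-1}\sum_{n=a-2^j}^{a-1}\|\mathbf u^n\|^2+2\varsigma^2$. Hence
$$\sum_a\mathbb EC_a^2\le2^{j-1}SU^2+2^{-j}S\varsigma^2.$$
These two estimates bound the $j$-th term by $E_j$.

At level $J$, there are $S/2^J$ steps, each with $C=G$. Their expected squared gradient norms sum to at most $S\Gamma^2$. This bounds the last term by $E_J$. ∎

## Appendix E: Proof of Lemma 5

Write $a_j=o_j\tau(t_{j,c_j})$ and $w_j=\prod_{l<j}(1-o_l)$. Regard the $o_j$ as success probabilities of independent trials. Considering the position of the first success, and then of the first two, gives
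$$\sum_jw_jo_j\le1,\qquad\sum_{l<j}o_lo_j\prod_{l'<j,\ l'\ne l}(1-o_{l'})\le1. \tag{11}$$
In particular, $0\le\Psi_{\mathbf c}\le1$.

The functions $a_j$ and $o_j$ depend only on block $j$, and their Hessian norms are at most an absolute constant $c$. A nonnegative function with this Hessian bound has squared gradient norm at most $2c$ times its value. Thus $\|\nabla a_j\|^2$ and $\|\nabla o_j\|^2$ are at most $2co_j$.

Let $\Psi_{>j}\in[0,1]$ be the chain function formed from the blocks after $j$. The gradient of $\Psi_{\mathbf c}$ in block $j$ is $w_j\mathbf b_j$, where
$$\mathbf b_j=\nabla a_j-\Psi_{>j}\nabla o_j,\qquad\|\mathbf b_j\|^2\le8co_j.$$
By (11), $\|\nabla\Psi_{\mathbf c}\|^2\le8c$.

Each diagonal block of the Hessian has norm at most $2c$. For $l<j$, the $(j,l)$ block is
$$-\mathbf b_j(\nabla o_l)^\top\prod_{l'<j,\ l'\ne l}(1-o_{l'}).$$
By (11), the off-diagonal part has squared Frobenius norm at most $32c^2$. Hence $\|\nabla^2\Psi_{\mathbf c}\|\le8c$. ∎

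## Appendix F: Proof of Lemma 6

We have $(N/N_0)F=\Phi+\bar\Psi$, where $\bar\Psi$ is the average of $\Psi_1,\dots,\Psi_{N_0}$. In each unfinished chain we find one part in which the gradient of $\Phi+\bar\Psi$ has norm at least an absolute constant. These parts occupy at most $\kappa k_0\le k$ coordinates, so the lemma follows.

*Case 1: some part of the chain has $t_{j,b}\in[1/4,1/3]$.* Then $\|\mathbf x_{j,b}\|\le4/3$, so the $\psi$ term vanishes nearby. The gradient in this part has norm at least $A\min_{[1/4,1/3]}W'-\sup\|\nabla\Psi_{\mathbf c}\|$. By Lemma 5, this is at least $1$ for a suitable absolute constant $A$.

*Case 2: there is no such part.* Then each $o_j$ is locally constant and equals $0$ or $1$. Let $j$ be the first block with $o_j=1$, which exists because the chain is unfinished. Locally, the contribution of this chain to $\bar\Psi$ is a convex combination of $\tau(t_{j,0})$ and $\tau(t_{j,1})$. Choose $b$ with weight $w\ge1/2$. Write $\mathbf x'=\mathbf x_{j,b}$, $\mathbf s=\mathbf s_{j,b}$ and $t=t_{j,b}>1/3$.

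The derivative of $\Phi+\bar\Psi$ in the unit direction $(\mathbf x'-\mathbf s)/t$ is
$$AW'(t)+w\tau'(t)+\psi'(\|\mathbf x'\|)\frac{\langle\mathbf x',\mathbf x'-\mathbf s\rangle}{\|\mathbf x'\|\,t},$$
where the last term is zero when $\|\mathbf x'\|\le3/2$. All three terms are nonnegative. If $t\le3$, the second is at least $\frac12\min_{[1/4,3]}\tau'$. If $t>3$, then $\|\mathbf x'\|>2$, and the third is at least $(\|\mathbf x'\|-1)/(\|\mathbf x'\|+1)\ge1/3$. ∎
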